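# Learning Weakly Coupled MDPs with One Reward per Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

A weakly coupled MDP consists of $N$ arms that share budgets of size $\alpha N$ at every step. Near-optimal planning is possible when the optimal single-arm policies mix, but the existing learning guarantee needs every policy to mix. We remove this requirement by a reduction that gives each arm one stationary reward to maximize. If the optimal policies mix in $\tau$ steps, $n$ samples of each state-action pair that they use give an optimality gap of $\tilde O\big(\sqrt{\tau/(\alpha n)}+1/\sqrt{\alpha N}\big)$, after a burn-in. We prove that both terms are necessary. In particular, no finite sample size removes the second.

## 1 Introduction

Many allocation problems involve separate processes, called arms, that compete for a few resources. Weakly coupled MDPs model this situation and include restless bandits (Whittle, 1988). Exact solution is PSPACE-hard (Papadimitriou & Tsitsiklis, 1999), so one looks for policies whose loss per arm vanishes as the number of arms $N$ grows.

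When the dynamics are known, Zhang et al. (2025) obtain a loss of $O(1/\sqrt N)$ even if all arms differ. They assume that one policy per arm mixes, namely the policy selected by a linear relaxation. When the dynamics must be learned, Wu et al. (2026) obtain a statistical error plus $O(1/\sqrt N)$. However, they assume that all policies of all arms mix. This excludes, for example, a machine that can be left broken indefinitely or kept running by maintenance.

The stronger assumption rules out a real difficulty. A rewarding state that is left for good with tiny probability looks absorbing in the data. The empirical relaxation may put all its mass there and say nothing about the states where the arm ends up. Two questions therefore remain. Is the assumption that suffices for planning also enough for learning? And can a better learner avoid the $1/\sqrt N$ term?

**Contributions** We answer both questions. In Sections 3 and 4, we give a polynomial-time learner that works under the planning assumption. It does not know the mixing time, and it needs data only for the actions that the optimal policies use. In Section 5, we show that its guarantee is minimax optimal up to logarithms. The lower bound is measured against the true optimum rather than the relaxation.

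## 2 Preliminaries

**Weakly Coupled MDP** Each of $N$ arms has finite state and action spaces $S$ and $A$. Arm $i$ has a transition kernel $P_i$, a reward $r_i(s,a)\in[0,1]$ and a cost vector $c_i(s,a)\in[0,1]^K$. A null action $0$ costs nothing in every state. Given their actions, the arms move independently.

A joint policy $\Pi$, possibly randomized and history-dependent, is *feasible* if at every step each of the $K$ total costs is at most $B=\alpha N$, where $\alpha\in(0,1]$. Unequal budgets reduce to this case by scaling costs down. For a joint initial state $x$, define

$$V_T(\Pi,x)=\frac1{NT}\,\mathbb E\sum_{t=0}^{T-1}\sum_{i=1}^N r_i(s_{i,t},a_{i,t}),\qquad V^\star(x)=\sup_{\Pi\text{ feasible}}\ \liminf_{T\to\infty}V_T(\Pi,x).$$

**Relaxation** Consider distributions $y_i$ on $S\times A$ satisfying $\sum_a y_i(s',a)=\sum_{s,a}y_i(s,a)P_i(s'|s,a)$. Write $\rho_i=\mathbb E_{y_i}[r_i]$ and $b_i=\mathbb E_{y_i}[c_i]$. The relaxation maximizes $\frac1N\sum_i\rho_i$ subject to $\sum_i b_{ik}\le B$ for all $k$. Its value satisfies $V^{\rm LP}\ge V^\star(x)$ for every $x$ (Zhang et al., 2025, Lemma 1).

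**Dataset** Rewards and costs are known, and the kernels are not. Each arm has a fixed set of *covered* state-action pairs. For each of them, the learner receives $2n$ next states, and all samples are independent. A generative model is the case where every pair is covered. The first $n$ samples form the empirical kernel $\hat P_i$, and the other $n$ are held out. For a confidence level $\delta\in(0,1)$, set

$$\iota=\big\lceil 3\log(8NK|S||A|n/\delta)\big\rceil\ge7,\qquad \zeta=\iota/\sqrt B .$$

**Optimality Gap** A long-run average does not charge a history-dependent policy for learning after deployment. We therefore ask for good performance at every horizon from $n$ onwards:

$$\mathrm{Gap}(\Pi)=\max_x\Big(V^\star(x)-\inf_{T\ge n}V_T(\Pi,x)\Big).$$

An upper bound on this quantity also bounds the usual long-run gap.

**Mixing and Concentration** We use two standard facts, proved in Appendix A. The first appears in this form in Ciosek (2022, Lemma 3).

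**Lemma 1.** *Let a Markov chain $Q$ have stationary distribution $\mu$, and let $d(t)=\max_s\|Q^t(s,\cdot)-\mu\|_{\rm TV}$. If $d(\tau)\le\frac14$, then $d(j\tau)\le2^{-j}$ and $\sum_{t\ge0}d(t)\le2\tau$.*

**Lemma 2.** *Let $\zeta\le1$.*

*(a) Let $X_j\in[0,1]$ be a finite adapted sequence with conditional means $\mu_j$. Each of the following inequalities fails with probability at most $e^{-\iota}$:*
$$(1-\zeta)\textstyle\sum_j\mu_j-\iota/\zeta\ \le\ \sum_jX_j\ \le\ (1+\zeta)\sum_j\mu_j+\iota/\zeta .$$
*The same holds for sampling without replacement, with $\mu_j$ the population mean.*

*(b) Let $\hat p$ be the empirical distribution of $n$ draws from $p$. Let the fixed function $\psi$ take values in an interval of length $H$, and let $0<\eta\le1/H$. With probability at least $1-2e^{-\iota}$, we have $|(\hat p-p)\psi|\le\eta\operatorname{Var}_p(\psi)+\iota/(\eta n)$.*

## 3 Learning with One Reward per Arm

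**Algorithm** We visit each arm once. The arm receives prices for the resources, learns a policy for the priced reward, and reports one simulated cost, which moves the prices. The learned policy need not mix, so we alternate it with a routine that makes the arm forget its state. We describe the three ingredients for a single arm, omitting its index.

An *eraser* of length $m$ is a family of $m$-step policies, one per starting state, that use only covered actions. Under $\hat P$, their final state distributions must all be within total variation $3/16$ of some common distribution. Finding an eraser is a linear program in the occupancy measures and the common distribution.

The *solver* takes a reward $f\le1$ and a parameter $H\ge1$. Write $[v]=\min\{v,\ H+\min_s v(s)\}$ and define

$$(Fv)(s)=\max\Big\{0,\ \max_{a\text{ covered at }s}\ f(s,a)+\big(1-\tfrac1n\big)\hat P_{s,a}[v]\Big\}.$$

The solver computes $v=F^{n\iota}0$. It returns $g_H=\min_s v(s)/n$ and a policy $\pi_H$ attaining the inner maximum at $v$. We write $\theta_H=\sqrt{H\iota/n}$.

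A *cycle* lasts $L=\lceil\sqrt{Hn}\rceil$ steps. It runs the eraser $\iota$ times in succession, which takes $\ell=m\iota$ steps, and then follows $\pi_H$. For a cycle started at a fixed reference state under the true kernel, define

$$Z=\frac1L\Big(\ell\mathbf 1+\sum_{t=\ell}^{L-1}c(s_t,a_t)\Big),\qquad C=\mathbb E[Z],\qquad R=\frac1L\,\mathbb E\sum_{t=\ell}^{L-1}r(s_t,a_t)-\frac{4L}n. \tag{1}$$

Erasing steps are thus charged full cost and earn nothing. If $L\le n$, we can draw $Z$ exactly by using, at the $t$-th step, the $t$-th held-out sample of the current pair. An *idle* arm always plays the null action and has $Z=C=0$ and $R=0$.

> **Algorithm 1**
>
> Mark all arms idle and set $Y=(Y_0,\dots,Y_K)=0$. Visit the arms in uniformly random order, stopping once $\max_kY_k\ge(1-4\zeta)B$. For each visited arm $i$:
>
> 1. Let $w$ be the probability vector with $w_k\propto e^{\zeta Y_k}$. Set $\lambda=(w_1,\dots,w_K)/\alpha$ and $f=r_i-\lambda\cdot c_i$.
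> 2. Find an eraser of the smallest length $m\in\{1,\dots,n\}$.
> 3. Among powers of two with $m\iota/\alpha\le H\le n/(4\iota)$, maximize the score $g_H-18\theta_H$ for the reward $f$.
> 4. If both searches succeed and the score is positive, give the arm this cycle and draw $Z_i$. Otherwise it stays idle.
> 5. Add $(\alpha,Z_i)$ to $Y$.

**Deployment** The output policy $\hat\Pi$ divides time into epochs of $n$ steps. At the start of an epoch, each non-idle arm draws an independent uniform delay from $\{0,\dots,L_i-1\}$. It plays the null action for that long and then repeats its cycle. If the proposed actions would exceed a budget, all arms play the null action from that step to the end of the epoch. Hence $\hat\Pi$ is always feasible.

**Guarantee on the Learned Policy** We make two assumptions, both about a single policy per arm.

**Assumption 1.** *There are an optimal solution $(y_i)$ of the relaxation, with state marginals $\mu_i$, and stationary policies $\pi_i^\star$ such that $y_i(s,a)=\mu_i(s)\pi_i^\star(a|s)$. After $\tau\ge1$ steps of $\pi^\star_i$ from any state, the state distribution is within total variation $\frac14$ of $\mu_i$.*

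**Assumption 2.** *Every pair with $\pi_i^\star(a|s)>0$ is covered.*

Assumption 1 is implied by the planning assumption of Zhang et al. (2025), up to the threshold used to define mixing. Other policies may be periodic, multichain or arbitrarily slow. Assumption 2 is automatic with a generative model.

**Proposition 1.** *Under Assumptions 1 and 2, let $n\ge768\,\tau|S|\iota$. With probability at least $1-\delta$, for every $x$ and every $T\ge n$,*

$$V_T(\hat\Pi,x)\ \ge\ V^{\rm LP}-62\,\iota\sqrt{\frac{\tau}{\alpha n}}-\frac{12\,\iota}{\sqrt{\alpha N}} .$$

*In particular, the two error terms together bound $\mathrm{Gap}(\hat\Pi)$. The algorithm does not use $\tau$ and runs in time polynomial in $N,K,|S|,|A|,n,\iota$.*

Any accuracy $\epsilon\ge24\iota/\sqrt{\alpha N}$ is therefore reached with $\tilde O(\tau/(\alpha\epsilon^2)+\tau|S|)$ samples per pair. The numbers of arms and constraints enter this count only through logarithms. Our second result shows that neither error term can be improved.

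**Proposition 2.** *Let $\alpha\le\frac14$, let $\alpha N\ge1$ and $\tau\ge2/\alpha$ be integers, and let $n\ge1$. Consider any learner that receives $2n$ samples of every pair and returns a feasible policy $\Pi$. There is an instance satisfying Assumption 1, with $K=1$, $|S|\le4$ and $|A|\le3$, on which*

$$\mathbb E[\mathrm{Gap}(\Pi)]\ \ge\ c\left(\min\Big\{1,\sqrt{\frac\tau{\alpha n}}\Big\}+\frac1{\sqrt{\alpha N}}\right),$$

*where $c>0$ is an absolute constant. There is also such an instance, with an initial state $x$, on which $V^\star(x)-\mathbb E[\liminf_T V_T(\Pi,x)]\ge1/(23\sqrt{\alpha N})$.*

## 4 Proof

**Structure of Results** Sections 4.1 and 4.2 concern one arm. They show that its cycle forgets the starting state and earns nearly as much priced reward as $\pi_i^\star$. Section 4.3 shows that the prices control the total cost, although no individual cost is estimated accurately. Section 4.4 passes from average costs to hard budgets, and Section 4.5 combines the parts.

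Write $\varepsilon=62\iota\sqrt{\tau/(\alpha n)}$. We assume $\varepsilon\le1$ and $\zeta\le\frac1{12}$, since otherwise the bound is trivial. We often use the identities $\iota/\zeta=\sqrt B$ and $\iota\sqrt B=\zeta B$.

### 4.1 Erasers Work in the True Model

**Lemma 3.** *For each arm, with probability at least $1-|S||A|e^{-\iota}$, the shortest eraser has length $m\le3\tau$ and the following holds. After $\iota$ runs under the true kernel, the state distributions reached from any two states are within total variation $2^{-\iota}$.*

*Proof.* The method of types gives $\Pr(\mathrm{KL}(\hat P_{s,a}\|P_{s,a})>z)\le(n+1)^{|S|}e^{-nz}$ (Cover & Thomas, 2006, Theorem 11.2.1). With the stated probability, this divergence is therefore at most $2|S|\iota/n$ for all covered pairs.

Consider any policy that uses covered actions for $m\le3\tau$ steps. By the chain rule and Pinsker's inequality, its path distributions under $\hat P$ and $P$ are within total variation $\sqrt{m|S|\iota/n}\le\frac1{16}$.

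By Lemma 1, $3\tau$ steps of $\pi^\star$ end within $\frac18$ of $\mu$ under $P$, hence within $\frac3{16}$ under $\hat P$. So an eraser of length $3\tau$ exists. Conversely, under $P$ the shortest eraser ends within $\frac14$ of a common distribution. Any two rows of its transition matrix are then within $\frac12$. The largest distance between rows is submultiplicative, which gives the claim. ∎

### 4.2 Each Cycle Earns Nearly the Target Priced Reward

The next lemma compares the solver with $\pi^\star$, which need not be optimal for the priced reward. That reward has range of order $1/\alpha$. Because it is bounded above by one, the error will grow only as $1/\sqrt\alpha$.

**Lemma 4.** *Fix $\lambda\ge0$ with $\|\lambda\|_1\le1/\alpha$, independently of the arm's data, and let $f=r-\lambda\cdot c$. Fix $1\le H\le n/(4\iota)$. We have $g_H\in[0,1]$, and with probability at least $1-6n^2|S||A|e^{-\iota}$ both of the following hold.*

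*(a) If $g_H>0$, then for every $t$ and every starting state, $t$ steps of $\pi_H$ collect expected total $f$ at least $t(g_H-12\theta_H)-2H$.*

*(b) If $H\ge16\tau/\alpha$, then $g_H\ge\mathbb E_y[f]-7\theta_H$.*

The proof is in Appendix A.

**Lemma 5.** *Suppose that a visited arm satisfies the conclusion of Lemma 3, and that of Lemma 4 for all powers of two in $[1,n/(4\iota)]$. Then $R-\lambda\cdot C\ge\rho-\lambda\cdot b-\varepsilon$.*

*Proof.* Let $H^\star$ be the power of two in $[3\tau\iota/\alpha,\ 6\tau\iota/\alpha)$. It is a candidate in step 3, because $m\le3\tau$ and $\varepsilon\le1$. It also exceeds $16\tau/\alpha$. By Lemma 4(b), the best score is at least

$$\mathbb E_y[f]-25\theta_{H^\star}\ \ge\ \rho-\lambda\cdot b-\varepsilon .$$

It remains to show that $R-\lambda\cdot C$ is at least the best score. This is immediate for an idle arm, whose best score is not positive. Otherwise let $H$ be the selected value. We have $\ell\le\ell/\alpha\le H$. Since $\sqrt{H/n}\le\theta_H/2$, we also have $H/L\le\theta_H/2$ and $L/n\le\theta_H\le\frac12$. In particular $\ell\le L\le n$, so the cycle and its simulation are well defined. By equation 1 and Lemma 4(a),

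$$R-\lambda\cdot C\ \ge\ \frac{(L-\ell)(g_H-12\theta_H)-2H-\ell/\alpha}{L}-\frac{4L}n\ \ge\ g_H-12\theta_H-\frac{4H}L-\frac{4L}n .$$

The right-hand side is at least $g_H-18\theta_H$. ∎

### 4.3 One Simulation per Arm is Enough to Set Prices

Number the arms in the random order, and let $J$ be the number visited. Write $w_j$ and $\lambda_j$ for the weights and prices given to arm $j$.

**Lemma 6.** *With probability at least $1-4NKe^{-\iota}$,*

$$1+\sum_{j\le J}C_{jk}\le(1-2\zeta)B\quad\text{for }k=1,\dots,K, \tag{2}$$

$$\sum_{j\le J}\lambda_j\cdot(C_j-b_j)\ge N-J-11\zeta N. \tag{3}$$

*Proof.* Extend $Z_j$, $C_j$ and $b_j$ by a zeroth coordinate equal to $\alpha$. The left side of equation 3 is then $\frac1\alpha\sum_{j\le J} w_j\cdot(C_j-b_j)$. Whether $j\le J$ is decided before the $j$-th visit, so Lemma 2(a) applies to sums stopped at $J$. All sums below are of this kind. Since $Y_0=B$ when $J=N$, the final vector $Y$ always satisfies

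$$(1-4\zeta)B\le\max_kY_k\le(1-4\zeta)B+1 .$$

*Total cost.* Given the earlier visits, the identity of arm $j$ and its empirical kernel, $Z_j$ has mean $C_j$. For each $k\ge1$, Lemma 2(a) gives

$$(1-\zeta)\Big(1+\sum_jC_{jk}\Big)\le(1-4\zeta)B+2+\sqrt B\le(1-3\zeta)B .$$

This implies equation 2.

*Priced cost of the cycles.* Each visit increases $\log\sum_ke^{\zeta Y_k}$ by at most $(\zeta+\zeta^2)\,w_j\cdot Z_j$. This quantity starts at $\log(K+1)\le\iota$ and ends above $\zeta\max_kY_k$. Therefore

$$(1+\zeta)\sum_jw_j\cdot Z_j\ge(1-4\zeta)B-\sqrt B .$$

Lemma 2(a) gives $\sum_jw_j\cdot Z_j\le(1+\zeta)\sum_jw_j\cdot C_j+\sqrt B$. Together, these yield

$$\sum_jw_j\cdot C_j\ge\frac{(1-5\zeta)B}{(1+\zeta)^2}\ge(1-7\zeta)B. \tag{4}$$

*Priced cost of the targets.* Each coordinate of $b_i$ averages at most $\alpha$ over all arms. Apply Lemma 2(a) without replacement to each coordinate and each suffix of the order. The average over the last $q$ arms is then at most $(1+\zeta)\alpha+\sqrt B/q$.

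Given the earlier visits, $w_j$ is fixed and arm $j$ is uniform among the remaining arms. Hence the conditional means of $w_j\cdot b_j$ sum to at most

$$(1+\zeta)\alpha J+\sqrt B(1+\log N)\le\alpha J+2\zeta B .$$

One more application of Lemma 2(a) gives

$$\sum_jw_j\cdot b_j\le(1+\zeta)(\alpha J+2\zeta B)+\sqrt B\le\alpha J+4\zeta B. \tag{5}$$

Subtracting equation 5 from equation 4 and dividing by $\alpha$ proves equation 3. We used $K+1+NK+1\le4NK$ concentration inequalities. ∎

### 4.4 Random Delays Turn Average Costs into Per-Step Costs

**Lemma 7.** *Suppose that every arm satisfies the conclusion of Lemma 3 and that equation 2 holds. Then $V_T(\hat\Pi,x)\ge\frac1N\sum_iR_i-\zeta$ for every $x$ and every $T\ge n$.*

*Proof.* Condition on the joint state at the start of an epoch. Consider the *free process*, in which the arms follow their delays and cycles and the budgets are ignored. Its arms are independent. By Lemma 3, whatever state a cycle starts from, its expected rewards and costs at positions $\ell,\dots,L-1$ are within $2^{-\iota}\le1/N$ of those from the reference state.

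Fix a time in the epoch and a non-idle arm $i$. Each value of the delay leaves the arm either waiting at no cost or at some position of its cycle. Different delays give different positions. Its expected $k$-th cost is therefore at most $C_{ik}+1/N$.

By equation 2 and Lemma 2(a), the total $k$-th cost is at most $(1+\zeta)(1-2\zeta)B+\sqrt B\le B$, except with probability $e^{-\iota}$. The deployed and free processes thus agree throughout the epoch, except with probability $nKe^{-\iota}\le1/N$.

In the first $t$ steps of the free process, a non-idle arm completes at least $t/L_i-2$ cycles. Its expected reward is therefore at least $t(R_i+4L_i/n-1/N)-2L_i$. The first $T\ge n$ steps meet at most $2T/n$ epochs, so the terms $2L_i$ cost at most $4L_i/n$ per step. Disagreement with the free process costs at most another $1/N$ per arm and step. We obtain $V_T\ge\frac1N\sum_iR_i-2/N$, and $2/N\le\zeta$. ∎

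### 4.5 Combining the Parts

*Proof of Proposition 1.* The prices given to an arm depend only on the arms visited earlier. Conditionally on those visits and on the arm's identity, Lemma 4 therefore applies. There are at most $n$ values of $H$ per arm. So the conclusions of Lemmas 3, 4 and 6 hold together, except with probability $11NKn^3|S||A|e^{-\iota}\le\delta$.

Sum Lemma 5 over the visited arms and use equation 3:

$$\sum_iR_i\ \ge\ \sum_{j\le J}\rho_j+(N-J)-11\zeta N-\varepsilon N\ \ge\ N\big(V^{\rm LP}-11\zeta-\varepsilon\big).$$

The last step holds because each of the $N-J$ unvisited arms has $\rho_j\le1$. Lemma 7 now gives the bound. Each arm requires at most $n$ linear programs of polynomial size and $O(n\iota\log n)$ applications of $F$, which gives the running time. ∎

## 5 Lower Bound

We use two families of instances, each hiding one independent uniform bit in every arm. Expectations in this section include the bits and the data. A bound on this average holds for at least one instance of the family.

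### 5.1 Rare Failures Force the Statistical Term

Let $q=3/\tau$, $p=q\alpha/(1-2\alpha)$ and $\Delta=\min\{1,(80np)^{-1/2}\}$. Then $p\le\frac14$, $p+q\le1$ and $p\le6\alpha/\tau$. Each arm has two states and two actions.

- In the *up* state, both actions are free and earn one. The correct action, given by the hidden bit, leads down with probability $p$. The other leads down with probability $p(1+\Delta)$.
- In the *down* state, the reward is zero. Action 0 stays there. Action 1 costs one and repairs the arm with probability $q$.

Flow balance gives $V^{\rm LP}\le q\alpha/p=1-2\alpha$. This value is attained by playing correctly when up and attempting a repair with probability $\frac12$ when down. That chain has $d(\tau)\le e^{-q\tau/2}\le\frac14$, so Assumption 1 holds. We start with all arms down.

**Lemma 8.** *In this family, $\mathbb E[\mathrm{Gap}(\Pi)]\ge\Delta/12-3/B$.*

*Proof.* We first bound $V^\star$. Consider the policy that plays correctly and attempts $\min\{D,B\}$ repairs when $D$ arms are down. Put $X=2B-D$ and $z=(B-D)_+$. Since $p(N-2B)=qB$, the next value of $X$ has conditional mean $(1-p)X-qz$. Its conditional variance is at most $pN+qB\le3qB$.

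If $z>0$, then $X=B+z$ and the mean lies in $[0,X-qz]$. Hence in all cases the squared mean is at most $X^2-qBz$. The expected change in $X^2$ is thus at most $qB(3-z)$, so the long-run average of $\mathbb E[z]$ is at most 3. Balancing failures with repairs gives $V^\star\ge(1-2\alpha)(1-3/B)$.

Now consider the learner's first $n$ steps. Let $V$ be the expected fraction of arm-steps spent up, and let $W$ be the expected fraction spent up playing the wrong action. Every failure is preceded by a repair, so $p(V+\Delta W)\le q\alpha$.

Flipping one bit affects $4n$ samples and at most $n$ transitions. Each contributes a KL divergence of at most $2p\Delta^2$. By the chain rule and Pinsker's inequality, the law of the data and trajectory changes by at most $\sqrt{5np\Delta^2}\le\frac14$ in total variation. Averaging over the bit, the probability of being up and correct exceeds that of being up and wrong by at most $\frac14$. Thus $W\ge(V-\frac14)/2$.

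With $\Gamma=1-2\alpha-V$, we get $\Gamma\ge\Delta W\ge\frac\Delta2(\frac14-\Gamma)$. Hence $\Gamma\ge\Delta/12$, and the claim follows from the bound on $V^\star$. ∎

### 5.2 No Sample Size Removes the Second Term

Each arm now has actions $\{0,1,2\}$ and four states. To *reset* means to move to *needy* with probability $\alpha$ and to *calm* otherwise. The reward is zero in the *down* state and one elsewhere. Costs not listed are zero.

- In the *quiet* state, action 0 resets, and actions 1 and 2 cost $\alpha$. The correct one of these two stays quiet. The other resets with probability $1/(12n)$, which we call a leak, and otherwise stays quiet.
- In the *calm* state, every action resets.
- In the *needy* state, actions 1 and 2 cost one and reset. Action 0 leads down.
- In the *down* state, every action resets with probability $\alpha$ and otherwise stays.

The policy that plays action 1 when needy and action 0 elsewhere has average reward one and average cost $\alpha$, so it solves the relaxation. It resets with probability at least $\alpha$ from every state. Hence $d(\tau)\le(1-\alpha)^\tau\le\frac14$ and Assumption 1 holds. We start with all arms quiet. Always playing correctly is then feasible, so $V^\star=1$.

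**Lemma 9.** *In this family, $\mathbb E[\liminf_TV_T]\le1-1/(23\sqrt B)$.*

*Proof.* We first show that many arms leave the quiet state. Fix an arm and the other bits. Couple the run with a reference run in which this arm never leaks. The datasets differ with probability at most $\frac16$. If they agree and the arm stays quiet forever, the runs coincide, and almost surely the wrong action is played only finitely often.

In the reference run, an arm that stays quiet forever cannot play both actions finitely often. Averaging over the bit, the arm stays quiet forever with probability at most $\frac12+\frac16$. So the nondecreasing number $M_t$ of non-quiet arms satisfies $\lim_t\mathbb E[M_t]\ge N/3$.

Let $D_t$ count the down arms, let $G_t=M_t-D_t$, and let $X_t$ count the needy arms. Given $G_t$, the variable $X_t$ is binomial with parameters $G_t$ and $\alpha$. Arms that remain quiet pay $\alpha$ each, so at most $\alpha M_{t+1}$ needy arms are served. The number that go down at step $t$ is therefore at least

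$$(X_t-\alpha G_t)_+-\alpha D_t-\alpha(M_{t+1}-M_t).$$

The expected number that recover is $\alpha\,\mathbb E[D_t]$. Summing over time gives

$$\sum_{t<T}\mathbb E(X_t-\alpha G_t)_+\le2\alpha\sum_{t<T}\mathbb E[D_t]+2N. \tag{6}$$

Let $X$ be binomial with parameters $G\le N$ and $\alpha$. If $\alpha G<1$, then $\mathbb E(X-\alpha G)_+=\alpha G(1-\alpha)^G\ge0.3\,\alpha G$. Otherwise $1/G\le\alpha\le1-1/G$, and Berend & Kontorovich (2013) give $\mathbb E|X-\alpha G|\ge\sqrt{G\alpha(1-\alpha)/2}$. In both cases, $\mathbb E(X-\alpha G)_+\ge0.3\,\alpha G/\sqrt B$.

Let $\bar D=\frac1{NT}\sum_{t<T}\mathbb E[D_t]=1-\mathbb E[V_T]$. Equation 6 now gives $0.3\sqrt B\,(\frac13-\bar D)\le2B\bar D+o(1)$ as $T\to\infty$. Hence $\bar D\ge1/(23\sqrt B)-o(1)$, and Fatou's lemma completes the proof. ∎

*Proof of Proposition 2.* The second claim is Lemma 9. For the first, let $\mathcal G$ be the learner's largest expected gap over both families. Lemma 9 gives $\mathcal G\ge1/(23\sqrt B)$, so $3/B\le69\,\mathcal G$. Lemma 8 then gives $\Delta/12\le70\,\mathcal G$. Finally, $\Delta\ge\frac1{22}\min\{1,\sqrt{\tau/(\alpha n)}\}$. ∎

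## 6 Related Work

**Planning** Weber & Weiss (1990) proved asymptotic optimality of Whittle's policy under a global attractor condition. Hong et al. (2024a) obtained an $O(1/\sqrt N)$ gap when the optimal single-arm policy is an aperiodic unichain, and Zhang et al. (2025) extended this to heterogeneous arms and several budgets. Further conditions allow faster rates (Hong et al., 2024b; 2026). Hong et al. (2024b) also give $\Omega(1/\sqrt N)$ lower bounds against the relaxation, and note that these need not bound the true gap. Proposition 2 bounds the true gap of any learner.

**Learning with Constraints** The closest work is Wu et al. (2026), which uses a generative model and a mixing bound for all policies. We need neither. Their policy is stationary, whereas ours uses a clock and remembers where each run of the eraser began. Our hard instances are not uniformly mixing, so Proposition 2 makes no claim about their class. Vaswani et al. (2022) learn a single discounted MDP with a constraint in expectation by solving it at many prices. We spread the price updates across arms, so each price is independent of the data it is used with.

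**Average-Reward RL** Lemma 4 is a variant of the oracle inequality that Zurek & Chen (2025) obtain by span penalization. It uses the span truncation of Fruit et al. (2018) and the absorbing-state argument of Agarwal et al. (2020). We prove it because we need a finite-time statement for rewards with a large negative range. For one unconstrained MDP, Zurek et al. (2025) give offline guarantees that depend only on the target policy, and show that its transient states must be covered.

**Online Packing** Setting prices by exponential weights in random order follows Agrawal & Devanur (2015) and Gupta & Molinaro (2016). The extra coordinate $Y_0$ plays the role of the time resource of Badanidiyuru et al. (2018). Leaving slack so that independent agents rarely exceed a budget appears in de Nijs et al. (2017). Erasers and random delays make these tools applicable to learned policies whose long-run costs depend on the starting state.

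## 7 Conclusions

We have shown that weakly coupled MDPs can be learned when only the optimal single-arm policies mix, using one stationary reward and one simulated cycle per arm. Up to logarithms, the minimax gap is $\sqrt{\tau/(\alpha n)}+1/\sqrt{\alpha N}$, capped at one. The upper bound needs $n\gtrsim\tau|S|$ and the lower bound needs $\tau\gtrsim1/\alpha$. We have not determined the rate outside this range, or whether a stationary policy can attain it.

## References

- A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
- S. Agrawal, N. Devanur. Fast algorithms for online stochastic convex programming. SODA, 2015.
- A. Badanidiyuru, R. Kleinberg, A. Slivkins. Bandits with knapsacks. JACM, 2018.
- D. Berend, A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. Statistics & Probability Letters, 2013.
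- K. Ciosek. Imitation learning by reinforcement learning. ICLR, 2022.
- T. Cover, J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
- F. de Nijs, E. Walraven, M. de Weerdt, M. Spaan. Bounding the probability of resource constraint violations in multi-agent MDPs. AAAI, 2017.
- R. Fruit, M. Pirotta, A. Lazaric, R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. ICML, 2018.
- A. Gupta, M. Molinaro. How the experts algorithm can help solve LPs online. Mathematics of Operations Research, 2016.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- Y. Hong, Q. Xie, Y. Chen, W. Wang. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689, 2024a.
- Y. Hong, Q. Xie, Y. Chen, W. Wang. Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882, 2024b.
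- Y. Hong, X. Zhang, Q. Xie, Y. Chen, W. Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132, 2026.
- D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd edition. AMS, 2017.
- C. Papadimitriou, J. Tsitsiklis. The complexity of optimal queuing network control. Mathematics of Operations Research, 1999.
- S. Vaswani, L. Yang, C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. NeurIPS, 2022.
- R. Weber, G. Weiss. On an index policy for restless bandits. Journal of Applied Probability, 1990.
- P. Whittle. Restless bandits: activity allocation in a changing world. Journal of Applied Probability, 1988.
- T. Wu, M. Zurek, W. Wang, Q. Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095, 2026.
- X. Zhang, Y. Hong, W. Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072, 2025.
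- M. Zurek, Y. Chen. Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. COLT, 2025.
- M. Zurek, G. Zamir, Y. Chen. Optimal single-policy sample complexity and transient coverage for average-reward offline RL. NeurIPS, 2025.

## A Additional Proofs

*Proof of Lemma 1.* Any two rows of $Q^\tau$ are within total variation $\frac12$. The largest distance between rows is submultiplicative (Levin & Peres, 2017, Section 4.4). Since $\mu$ is a mixture of the rows of $Q^t$, we get $d(t)\le2^{-\lfloor t/\tau\rfloor}$. Summing over $t$ gives $2\tau$. ∎

*Proof of Lemma 2.* We use $e^z\le1+z+z^2$ for $|z|\le1$. For (a), it shows that $\exp\big(\pm\zeta\sum_jX_j-(\pm\zeta+\zeta^2)\sum_j\mu_j\big)$ has mean at most one, and Markov's inequality gives the claim. Sampling without replacement does not increase the moment generating function (Hoeffding, 1963, Theorem 4). For (b), the same inequality gives $\mathbb E_p\,e^{\pm\eta(\psi-p\psi)}\le e^{\eta^2\operatorname{Var}_p(\psi)}$. Multiply over the $n$ draws and apply Markov's inequality. ∎

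*Proof of Lemma 4.* Write $\theta=\theta_H\le\frac12$ and $g=g_H$. Note that $1/n\le H/n=\theta^2/\iota\le\theta/14$.

*The operator.* The map $v\mapsto[v]$ is monotone and 1-Lipschitz in the supremum norm. So $F$ is a monotone $(1-\frac1n)$-contraction, and it maps $[0,n]^S$ to itself. Let $\hat v$ be its fixed point. Since $F0\ge0$, the iterates increase. The computed vector therefore satisfies $Fv\ge v$, $\|v-\hat v\|_\infty\le1/n$ and $g\in[0,1]$.

*A convex transform.* Let $\phi(z)=z+\theta z^2/H$. Its slope on $[0,H]$ lies in $[1,1+2\theta]\subseteq[1,2]$. For any distribution $p$ and any $u:S\to[0,H]$,

$$p\,\phi(u)=\phi(pu)+\frac\theta H\operatorname{Var}_p(u). \tag{7}$$

For $z,z'\in[0,H]$, the slope bounds give

$$z'-z\ge\kappa\ge-1\quad\Longrightarrow\quad\phi(z')-\phi(z)\ge\kappa-2\theta. \tag{8}$$

Finally, take a covered pair and a function $\psi$ that is independent of the pair's samples and has values in an interval of length $H$. Lemma 2(b) with $\eta=\theta/(4H)$ gives, except with probability $2e^{-\iota}$,

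$$|(\hat P_{s,a}-P_{s,a})\psi|\le\frac\theta{4H}\operatorname{Var}_{P_{s,a}}(\psi)+4\theta. \tag{9}$$

We apply this to at most $n^2+2\le3n^2$ functions per pair, which accounts for the stated probability.

*Part (a).* For a state $s$ and a number $z$, let $v^{s,z}$ be the fixed point of the operator that equals $z$ at $s$ and agrees with $F$ elsewhere. It does not depend on the samples at $s$. By contraction it is 1-Lipschitz in $z$, and $v^{s,\hat v(s)}=\hat v$.

Apply equation 9 to $\psi=[v^{s,z}]$ for all $z\in\{0,\frac1n,\dots,n\}$. One of these functions is within $2/n$ of $[v]$. Let $u=[v]-ng$, which takes values in $[0,H]$. Replacing that $\psi$ by $u$ changes the left side of equation 9 by at most $4/n$, and $\operatorname{Var}(\psi)\le2\operatorname{Var}(u)+8/n^2$. Hence

$$|(\hat P_{s,a}-P_{s,a})u|\le\frac\theta{2H}\operatorname{Var}_{P_{s,a}}(u)+5\theta .$$

Since $\phi$ is 2-Lipschitz, equation 7 gives $P_{s,a}\phi(u)\ge\phi(\hat P_{s,a}u)-10\theta$.

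Suppose that $g>0$ and let $a=\pi_H(s)$. Then $(Fv)(s)\ge v(s)>0$, so $a$ attains $(Fv)(s)$. This means that

$$f(s,a)+\big(1-\tfrac1n\big)(\hat P_{s,a}u+ng)\ge v(s)\ge u(s)+ng .$$

As $u\ge0$, we obtain $\hat P_{s,a}u-u(s)\ge g-f(s,a)\ge-1$. By equation 8,

$$f(s,a)+P_{s,a}\phi(u)\ge\phi(u(s))+g-12\theta .$$

Summing along a trajectory of $\pi_H$ and using $0\le\phi(u)\le2H$ proves (a).

*Part (b).* Let $g^\star=\mathbb E_y[f]$. We may assume $g^\star>0$, since $g\ge0$. Define

$$h(s)=\sum_{t\ge0}\big(\mathbb E_{\pi^\star}[f(s_t,a_t)\mid s_0=s]-g^\star\big).$$

The values of $f$ lie in an interval of length $2/\alpha$, so Lemma 1 gives $|h|\le4\tau/\alpha$. After adding a constant, $0\le h\le H/2$, and hence $0\le\phi(h)\le H$.

The average of $f(s,a)+P_{s,a}h$ over $a\sim\pi^\star(\cdot|s)$ equals $h(s)+g^\star$. By Assumption 2, some covered action therefore has $P_{s,a}h-h(s)\ge g^\star-f(s,a)\ge-1$. Apply equation 9 to $\phi(h)$, whose variance is at most $4\operatorname{Var}(h)$. Together with equations 7 and 8, this gives

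$$\hat P_{s,a}\phi(h)\ge\phi(P_{s,a}h)-4\theta\ge\phi(h(s))+g^\star-f(s,a)-6\theta .$$

Let $v_0=\phi(h)+n(g^\star-6\theta)-H$. Then $[v_0]=v_0$. The last display and $\hat P_{s,a}\phi(h)\le H$ show that $Fv_0\ge v_0$. By monotonicity, $\hat v\ge v_0$. We conclude that $g\ge g^\star-6\theta-H/n-1/n^2\ge g^\star-7\theta$. ∎
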